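# A Short Proof of the Zero-One Law and the Confidence Bound for LTL Monitors of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite execution cannot settle a liveness property, but it can support a prediction if the system is a finite Markov chain. Esparza and Fischer base such a prediction on three theorems about traces whose last state has been seen before. The empirical chain is essentially the only chain of maximum likelihood, and it satisfies the property with probability 0 or 1. Given a lower bound on transition probabilities, chains that disagree with it are less likely by an explicit factor. We derive all three theorems from one factorization of the likelihood ratio and a fairness argument. The only analytic tool is $y\le e^{y-1}$. As in the original computation, likelihood is maximized over all finite chains on the product state space. We show that the proof adapts when the maximizer must also respect the lower bound, and that the zero-one law can fail when the maximizer must be a product chain.

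## 1 Introduction

A runtime monitor reads an execution step by step and tries to decide whether it satisfies a specification. For a formula of Linear Temporal Logic (LTL) such as $\mathbf{GF}P$, the three-valued monitors of Bauer et al. [3] remain undecided forever. Esparza and Fischer [8] showed that more can be said if the execution comes from an unknown finite Markov chain. Their monitor takes its verdict from the most likely chain, and reports a bound on a likelihood ratio as its confidence. This paper gives a short, self-contained proof of the theorems behind that monitor.

**Our setting.** The monitor sees a finite trace $\pi$ of the product of the system with a deterministic Rabin automaton for a formula $\varphi$. As in the theorems of [8], the trace is *closed*: its last state also occurs earlier. The *candidates* for explaining $\pi$ are all finite Markov chains on the product state space, or any subclass containing the chain $M_\pi$ of observed transition frequencies, up to unreachable states. In [8] the class is described as consisting of product chains, but $M_\pi$ is taken to be a member and the optimization ranges over all stochastic matrices. Section 5 shows why this point needs care.

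**Verdict.** The main result of [8], Theorems 2 and 3 there, is the following zero-one law.

> Let $\pi$ be closed. Up to unreachable states, $M_\pi$ is the only candidate of maximum likelihood. Conditioned on $\pi$, it satisfies $\varphi$ with probability 0 or 1.

Our proof tracks one quantity: the probability $\sigma(r)$ that a candidate, when in state $r$, takes a transition that occurs in $\pi$. We write the likelihood of the candidate relative to $M_\pi$ as a product of three factors, each at most 1. One of them contains a copy of $\sigma(r)$ for every departure from $r$. So a maximizer has $\sigma=1$ everywhere, and this determines which states it visits infinitely often.

**Confidence.** The same factor gives Theorem 4 of [8]. A candidate that disagrees with the verdict has $\sigma(r)<1$ at some state reachable in $M_\pi$ from the end of $\pi$. If its transitions have probability at least $p$, then it loses a factor $1-p$ at each departure from $r$.

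**Related work.** The proof in [8] has four stages:

1. An exchange argument finds the graph of a maximizer.
2. Lagrange multipliers find its probabilities.
3. The strongly connected components of the trace are ordered, and the theorem on absorption in bottom components is applied.
4. A second modification of a chain yields the confidence bound.

We replace stages 1, 2 and 4 by a single computation (Lemma 2), and stage 3 by a direct argument. We modify no chain, do not assume that a maximizer exists, and use no decomposition into components.

The ingredients are classical. The empirical transition matrix is the standard maximum likelihood estimator [1], and the shortest proof of this that we know applies Gibbs' inequality to each row. That proof replaces stages 1 and 2 only. Our estimate is an instance of the log-sum inequality [5, Section 2.7], which we prove directly by Pólya's argument for the inequality of arithmetic and geometric means (see [7]). The inequality is therefore not new. The saving comes from keeping the factor $\sigma$, so that one estimate serves all three theorems. Almost-sure fairness is also standard [2, Chapter 10]. Predicting from the bottom component of a trace, and the bound $(1-p)^k$ for overlooking an exit $k$ times, go back to Daca et al. [6], and were used for monitoring in [9].

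## 2 Preliminaries and setting

**Markov chains.** A *chain* $M=(S,\mathbf P,\mu)$ has a finite set of states $S$, a stochastic matrix $\mathbf P$, and an initial distribution $\mu$. We extend $\mathbf P$ and $\mu$ by zero outside $S$. A *transition* is a pair $(r,s)$ with $\mathbf P(r,s)>0$. A *run* is an infinite path of transitions starting in the support of $\mu$. The *likelihood* of $M$ on a trace $\pi=r_0\cdots r_n$ is the probability that a run begins with $\pi$:

$$\mathcal L(M\mid\pi)=\mu(r_0)\prod_{i<n}\mathbf P(r_i,r_{i+1}).$$

**Fair runs.** Let $\mathrm{Inf}(\rho)$ be the nonempty set of states that a run $\rho$ visits infinitely often. We call $\rho$ *fair* if $r\in\mathrm{Inf}(\rho)$ implies $s\in\mathrm{Inf}(\rho)$ for every transition $(r,s)$.

**Lemma 1.** *Almost every run of a chain is fair.*

*Proof.* For an unfair run there are a transition $(r,s)$ and a time $t$ after which the run visits $r$ infinitely often and never visits $s$. Fix $r,s,t$. Whatever the past, a visit to $r$ is followed by $s$ with probability $\mathbf P(r,s)$. So this event has probability at most $(1-\mathbf P(r,s))^k$ for every $k$, and hence probability 0. There are only countably many triples $(r,s,t)$. ∎

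**Properties and products.** System states come from a countable set $\mathsf S$, and atomic propositions are subsets of $\mathsf S$. Fix an LTL formula $\varphi$ and a deterministic Rabin automaton accepting exactly its models; one always exists [2]. Let $Q$ be its finite set of states, $q_0$ its initial state, and $\delta(q,x)$ its state after reading $x\in\mathsf S$ in $q$.

The *product* of the automaton with a system chain starts in $(q_0,x)$ with the initial probability of $x$. It moves from $(q,x)$ to $(\delta(q,x),x')$ with the probability of $(x,x')$.

A set $C\subseteq Q\times\mathsf S$ is *good* if, for some Rabin pair $(F,G)$, it meets $F\times\mathsf S$ and avoids $G\times\mathsf S$. A run $\rho$ is *good* if $\mathrm{Inf}(\rho)$ is good. Thus a run of a product is good iff the underlying system run satisfies $\varphi$.

**Candidates.** Fix $p\in(0,1]$, the constant $p_{\min}$ of [8]. We distinguish three classes $\mathcal C\supseteq\mathcal C_p\supseteq\mathcal M$:

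- $\mathcal C$ contains all chains with states in $Q\times\mathsf S$;
- $\mathcal C_p$ contains those whose transitions all have probability at least $p$;
- $\mathcal M$ contains the products in $\mathcal C_p$.

If $M\in\mathcal C$ and $\mathcal L(M\mid\pi)>0$, we write $\mathbb P_M(\varphi\mid\pi)$ for the probability that a run is good, given that it begins with $\pi$.

## 3 Deriving the verdict

Fix a closed trace $\pi=r_0\cdots r_n$ over $Q\times\mathsf S$, so that $r_n=r_i$ for some $i<n$. Section 3.1 finds the most likely candidates, and Section 3.2 determines their verdict.

### 3.1 The most likely chain

**Definition 1.** Let $S_\pi=\{r_0,\dots,r_n\}$, and let $T(r,s)$ be the number of indices $i<n$ with $(r_i,r_{i+1})=(r,s)$. The pair $(r,s)$ is *observed* if $T(r,s)>0$. For $r\in S_\pi$, put

$$N(r)=\{s: T(r,s)>0\},\qquad \#(r)=\sum_s T(r,s).$$

Since $\pi$ is closed, $\#(r)\ge1$. The chain $M_\pi$ has states $S_\pi$, starts in $r_0$, and has matrix $\mathbf P_\pi(r,s)=T(r,s)/\#(r)$. A chain *agrees with* $M_\pi$ if it starts in $r_0$ with probability 1 and its restriction to the states reachable from $r_0$ is $M_\pi$.

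Clearly $\mathcal L(M_\pi\mid\pi)>0$. Given any $M=(S,\mathbf P,\mu)\in\mathcal C$ with $\mathcal L(M\mid\pi)>0$, define for $r\in S_\pi$ and $i<n$

$$\sigma(r)=\sum_{s\in N(r)}\mathbf P(r,s)\in(0,1],\qquad y_i=\frac{\mathbf P(r_i,r_{i+1})}{\sigma(r_i)\,\mathbf P_\pi(r_i,r_{i+1})}>0.$$

Multiplying along the trace gives the factorization

$$\frac{\mathcal L(M\mid\pi)}{\mathcal L(M_\pi\mid\pi)}=\mu(r_0)\cdot\prod_{r\in S_\pi}\sigma(r)^{\#(r)}\cdot\prod_{i<n}y_i.\tag{1}$$

The first two factors are at most 1. So is the third.

**Lemma 2.** *We have $\prod_{i<n}y_i\le1$, with equality only if every $y_i$ equals 1.*

*Proof.* An observed pair $(r,s)$ occurs at $T(r,s)$ positions, so

$$\sum_{i<n}y_i=\sum_{r\in S_\pi}\sum_{s\in N(r)}T(r,s)\cdot\frac{\mathbf P(r,s)}{\sigma(r)}\cdot\frac{\#(r)}{T(r,s)}=\sum_{r\in S_\pi}\#(r)=n.\tag{2}$$

The inequality $y\le e^{y-1}$ is strict for $y\ne1$. Hence $\prod_i y_i\le e^{\sum_i y_i-n}=1$, strictly unless all $y_i$ equal 1. ∎

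**Theorem 1** ([8, Theorem 2]). *Let $\pi$ be closed. Every $M\in\mathcal C$ satisfies $\mathcal L(M\mid\pi)\le\mathcal L(M_\pi\mid\pi)$, with equality iff $M$ agrees with $M_\pi$. So in any subclass of $\mathcal C$ containing a chain that agrees with $M_\pi$, these chains are exactly the maximizers.*

*Proof.* A chain that agrees with $M_\pi$ has the same, positive, likelihood. So we may assume $\mathcal L(M\mid\pi)>0$. The inequality follows from (1) and Lemma 2.

Equality forces $\mu(r_0)=1$, all $\sigma(r)=1$, and all $y_i=1$. Thus only observed transitions leave the states of $S_\pi$, and they have the same probabilities as in $M_\pi$. Since $\pi$ itself leads from $r_0$ to every state of $S_\pi$, the chain agrees with $M_\pi$. ∎

### 3.2 The zero-one law

**Definition 2.** Let $B_\pi$ be the set of states reachable from $r_n$ by zero or more observed transitions. The *verdict* $v(\pi)$ is 1 (true) if $B_\pi$ is good, and 0 (false) otherwise.

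**Lemma 3.** *If $\mathcal L(M\mid\pi)>0$ and $\sigma(r)=1$ for all $r\in B_\pi$, then $\mathbb P_M(\varphi\mid\pi)=v(\pi)$.*

*Proof.* By Lemma 1, it suffices to show $\mathrm{Inf}(\rho)=B_\pi$ for every fair run $\rho$ beginning with $\pi$. Since $\sigma=1$ on $B_\pi$, the run stays in $B_\pi$ from time $n$ on. So $\mathrm{Inf}(\rho)\subseteq B_\pi$, and in particular $\mathrm{Inf}(\rho)$ contains some $r_i$. All observed pairs are transitions of $M$. Fairness along $r_i\cdots r_n$ therefore puts $r_n$ in $\mathrm{Inf}(\rho)$, and with it all of $B_\pi$. ∎

**Theorem 2** ([8, Theorem 3]). *Let $\pi$ be closed. Then $\mathbb P_M(\varphi\mid\pi)=v(\pi)\in\{0,1\}$ for every chain $M$ that agrees with $M_\pi$, that is, for every maximizer in Theorem 1.*

*Proof.* Such a chain has positive likelihood and $\sigma=1$ everywhere. Apply Lemma 3. ∎

This completes the proof of the main result.

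*Remark 1.* These notions coincide with those of [8]. Every state of $\pi$ reaches $r_n$, so $B_\pi$ is the unique bottom strongly connected component of $M_\pi$. The monitor of [8] also answers directly when the current automaton state accepts all continuations or none. On a closed trace of a product this answer is again $v(\pi)$, because the runs of $M_\pi$ beginning with $\pi$ are then all good or all not good.

## 4 Deriving the confidence score

The confidence in the verdict compares $M_\pi$ with the candidates in which the verdict fails with positive probability.

**Definition 3.** Put $m_\pi=\min_{r\in B_\pi}\#(r)$ and $\gamma(\pi)=(1-p)^{-m_\pi}$, read as $\infty$ if $p=1$.

**Theorem 3** ([8, Theorem 4]). *Let $\pi$ be closed. If $M\in\mathcal C_p$ has positive likelihood and $\mathbb P_M(\varphi\mid\pi)\ne v(\pi)$, then*

$$\mathcal L(M\mid\pi)\le(1-p)^{m_\pi}\,\mathcal L(M_\pi\mid\pi).$$

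*In particular, the likelihood ratio of $M_\pi$ against the disagreeing chains of $\mathcal M$ is at least $\gamma(\pi)$.*

*Proof.* By Lemma 3, some $r\in B_\pi$ has $\sigma(r)<1$. So an unobserved transition leaves $r$, and $\sigma(r)\le1-p$. By Lemma 2, the ratio (1) is at most $\sigma(r)^{\#(r)}\le(1-p)^{m_\pi}$. ∎

**Example 1.** Let $\pi=aabcbccb$, where $a,b,c\in Q\times\mathsf S$ are distinct. Then

$$\mathbf P_\pi(a,a)=\mathbf P_\pi(a,b)=\tfrac12,\quad \mathbf P_\pi(b,c)=1,\quad \mathbf P_\pi(c,b)=\tfrac23,\quad \mathbf P_\pi(c,c)=\tfrac13.$$

We have $B_\pi=\{b,c\}$ and $m_\pi=\#(b)=2$. Divert probability $p<1$ from $(b,c)$ to a new absorbing state. The resulting chain has $\sigma(b)=1-p$ and all $y_i=1$, so the ratio (1) is exactly $(1-p)^2$.

Fairness also gives the long-run guarantees of the monitor (compare [8, Proposition 1]).

**Proposition 1.** *Let $M\in\mathcal C$. For almost every run $\rho=r_0r_1\cdots$, the prefixes $\pi_n=r_0\cdots r_n$ are eventually closed, their verdict is eventually 1 if $\rho$ is good and 0 otherwise, and $\gamma(\pi_n)\to\infty$.*

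*Proof.* By Lemma 1 we may assume that $\rho$ is fair. For all large $n$, we have $r_n\in\mathrm{Inf}(\rho)$, and every transition used by $\rho$ is observed in $\pi_n$. In particular $(r_n,r_{n+1})$ is observed, so $\pi_n$ is closed. The rest of $\rho$ follows observed transitions, so $\mathrm{Inf}(\rho)\subseteq B_{\pi_n}$. Fairness gives the reverse inclusion. Hence the verdict is correct, and $m_{\pi_n}\to\infty$. ∎

## 5 Restricting the candidates

The proofs above do not depend on this section. It examines the two reasons why $\mathcal M$ may contain no chain that agrees with $M_\pi$.

**The lower bound.** An observed frequency can be smaller than $p$, as in Example 1 with $p=1/2$. This affects neither the verdict nor the confidence bound. It suffices to truncate the frequencies, in the manner familiar from water-filling [4, Section 5.5.3].

Let $\pi$ be closed, with positive likelihood in some chain of $\mathcal C_p$. Then $p\,|N(r)|\le1$ for every $r\in S_\pi$. The continuous function

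$$\lambda\mapsto\sum_{s\in N(r)}\max\{p,\,T(r,s)/\lambda\}$$

is at least 1 at $\lambda=\#(r)$, and equals $p\,|N(r)|$ at $\lambda=\#(r)/p$. So it equals 1 at some $\lambda_r>0$. Define $\widehat M_\pi\in\mathcal C_p$ like $M_\pi$, but give each observed pair $(r,s)$ the probability $\max\{p,\,T(r,s)/\lambda_r\}$.

**Proposition 2.** *For such a trace, Theorems 1–3 hold with $\mathcal C_p$ in place of $\mathcal C$ and $\widehat M_\pi$ in place of $M_\pi$.*

*Proof.* Let $M\in\mathcal C_p$ have positive likelihood, and define $y_i$ using $\widehat M_\pi$. The exact transition probabilities of $M_\pi$ mattered only in (2), and there $\sum_i y_i\le n$ is enough.

Fix $r\in S_\pi$. For $s\in N(r)$, put $u_s=\mathbf P(r,s)/\sigma(r)\ge p$ and $w_s=\max\{p,\,T(r,s)/\lambda_r\}$. Both vectors sum to 1. For each $s$, either $T(r,s)/w_s=\lambda_r$, or $T(r,s)/w_s<\lambda_r$ and $w_s=p\le u_s$. Therefore

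$$\sum_{i<n:\ r_i=r}(y_i-1)=\sum_{s\in N(r)}\frac{T(r,s)}{w_s}(u_s-w_s)\le\lambda_r\sum_{s\in N(r)}(u_s-w_s)=0.$$

Summing over $r$ gives the claim. ∎

**The product structure.** In a product, the states $(q,x)$ and $(q',x)$ share the probabilities of $x$. The chain $M_\pi$ estimates them separately. If this constraint is imposed on the maximizer, then the zero-one law can fail.

**Example 2.** Let $p\le1/2$, let $a,b\in\mathsf S$ be distinct, and put $P=\{a\}$. Set

$$\psi=P\wedge\mathbf XP\wedge\mathbf{XX}P,\qquad\varphi=(\neg\psi)\ \mathbf U\ (\psi\wedge\mathbf{XXX}P).$$

The formula says that $aaa$ occurs, and that its first occurrence is followed by $a$.

Let $\pi$ be the product trace over the system trace $(aab)^ka$, with $k\ge|Q|$. The automaton states after the words $(aab)^j$ are the iterates of a map on $Q$. So the $k$-th of them repeats an earlier one, and $\pi$ is closed.

The likelihood of a product on $\pi$ equals that of its system on $(aab)^ka$. Theorem 1 also applies to system chains, since its proof ignores the structure of the states. So in every maximizer over $\mathcal M$, the system moves from $a$ to each of $a,b$ with probability $1/2$, and from $b$ to $a$ with probability 1. The block $aaa$ has not yet occurred, almost surely will, and is then followed by $a$ with probability $1/2$. Hence every maximizer over $\mathcal M$ has $\mathbb P_M(\varphi\mid\pi)=1/2$.

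Thus the assumption that $M_\pi$ is a candidate, implicit in [8] and explicit in Theorem 1, cannot simply be dropped. Theorem 3 and Proposition 1 apply to the chains of $\mathcal M$ in any case.

## 6 Conclusion

For closed traces, the guarantees of the Esparza–Fischer monitor follow from the factorization (1) and the fairness of almost all runs. The equality case of the resulting bound identifies the most likely chain, fairness determines its verdict, and the middle factor of (1) gives the confidence. The argument covers maximization over all finite chains on the product state space and, after truncation, over those respecting a lower bound on transition probabilities.
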